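# A single combinatorial threshold-linear network stores every rhythm for Baire-generic parameters

Claude

*Autonomous unpublished manuscript*

## Abstract

A central pattern generator must drive the same motor neurons in several different rhythms. In attractor-based models, each rhythm is a limit cycle of one fixed network. We show that the repertoire of a finite network can contain all rhythms at once, where a rhythm on $k$ limbs is a periodic sequence of subsets of the limbs, of any length.

Fix $k$ and an open parameter region $\Omega$ with compact closure in the legal range. We construct one directed graph whose combinatorial threshold-linear network, for Baire-generic $(\varepsilon,\delta)\in\Omega$, plays every rhythm on the same $k$ neurons along an exponentially stable limit cycle. Any finite list of rhythms is stored on an open dense subset of $\Omega$. The same conclusions hold in an open set of competitive threshold-linear networks. We do not estimate the size of the graph, the basins of attraction, or the measure of the generic parameter set.

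## 1 Introduction

In an attractor neural network, stored patterns are attractors, and the initial condition decides which one is recalled. For static patterns this is Hopfield's model [2]. Central pattern generators (CPGs) call for a dynamic version. An animal walks, trots and bounds with the same four legs, so the same neurons must take part in several oscillations. Coupled-oscillator models usually change gait by changing parameters [3].

Londono Alvarez [1] asked for overlapping rhythms to coexist as attractors of one network, with fixed synapses and no intrinsically oscillating neurons. That work uses combinatorial threshold-linear networks (CTLNs), whose binary synapses are prescribed by a directed graph [4]. It presents a 24-neuron CTLN in which simulations show five quadruped gaits, and observes that the available theory does not explain their coexistence. This raises a basic question. Which repertoires of rhythms can one network hold?

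There are reasons to expect a limit. In the five-gait network, each gait has its own auxiliary neurons. A nondegenerate network on $n$ neurons also has fewer than $2^n$ fixed points, and the usual heuristic attaches attractors to certain of these fixed points [5, 7]. We show that there is nevertheless no limit.

**Summary of results.** A rhythm says which limbs fire on each beat (Definition 2.2). Fix $k$ and an open set $\Omega$ of parameters with compact closure in the legal range.

- **Theorem 6.1** gives one graph $G$, depending only on $k$ and $\Omega$. For all parameters in a dense $G_\delta$ subset of $\Omega$, its CTLN has a stable limit cycle for every rhythm on $k$ limbs. For any finite list of rhythms, an open dense subset of $\Omega$ works.
- **Theorem 6.2** gives the same conclusions on an open set of competitive threshold-linear networks, in which all synapses and inputs vary independently.

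In particular, a nondegenerate CTLN can have infinitely many stable limit cycles, so no bound on the number of attractors can be given in terms of the number of neurons or fixed points.

These are existence results. They do not cover any specified parameter pair, and the generic set could have measure zero. The limbs repeat the prescribed rhythm, but the period of the whole network may be a large multiple of its length.

**Earlier work.** Sequential activity in CTLNs has mostly been studied through fixed points and simulation [6, 7]. Periodic solutions have been proved to exist in special cases, including the 3-cycle [8]. For other network models, Kumar et al. [9] construct $\exp(\Omega(n/\log^2 n))$ limit cycles with $n$ binary neurons, and Aguilera and De Martino [10] give a mean-field theory for a number of dynamic attractors proportional to $n$. In these results, and in approximation theorems such as [11], the network grows with what it stores. Finite networks with exact signed weights can hold unbounded data in the digits of their state [12], and signed ReLU flows can simulate Turing machines [13]. Here every pattern must instead be an attractor, with two inhibitory weights and uniform input.

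The generic coexistence of infinitely many sinks is Newhouse's phenomenon [14, 15]. Our return map combines a fold with a blender, following Bonatti and Díaz [16, 17]; see also [18]. Finding a sink along an arc of periodic points follows an idea of Yorke and Alligood [19]. What we add is control of the entire output sequence of the sinks, and a realization of the mechanism by one graph, with $\varepsilon$ as the bifurcation parameter. Two other tools have precedents: repeated squaring in feedforward networks [20], and clique blow-ups with one very large class, used by Liu [21] for stable fixed points of CTLNs. We prove the versions we need.

The paper is organized as follows. Section 2 reviews the framework. Section 3 identifies return maps that store every rhythm. Section 4 realizes them in a ring of layers, and Section 5 turns the ring into a CTLN. Section 6 proves the main theorems, and Section 7 lists open questions.

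## 2 Review of relevant background

### 2.1 Threshold-linear networks

A *threshold-linear network* (TLN) is a system
$$\dot x_i=-x_i+\Big[\sum_j W_{ij}x_j+b_i\Big]_+ ,\qquad i=1,\dots,n .$$
It is *competitive* if $W_{ij}\le0$, $W_{ii}=0$ and $b_i\ge0$. For positive $b$, it is *nondegenerate* if every principal submatrix $I-W_\sigma$ is invertible and stays so when any one column is replaced by $b_\sigma$.

The CTLN of a simple directed graph $G$ has $W_{ii}=0$, $b_i=\theta>0$, and
$$W_{ij}=-1+\varepsilon\ \text{ if } j\to i,\qquad W_{ij}=-1-\delta\ \text{ if } j\not\to i .$$
The *legal range* is $\delta>0$, $0<\varepsilon<\delta/(\delta+1)$. Changing $\theta$ only rescales the solutions. Throughout, $\alpha=1-\varepsilon$.

The expression inside the bracket is the *current* of neuron $i$. A neuron is *on* when its current is positive and *off* otherwise. We write $\chi_i(t)$ for the indicator of being on. Currents are $C^1$ functions of time, and we call a solution *regular* if all their zeros are simple.

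**Lemma 2.1.** *Suppose a solution of a TLN is regular on a compact time interval. Then solutions with nearby initial conditions and parameters are regular, and they depend on these data in a $C^1$ way. The derivatives solve the variational equation in which $[\cdot]_+$ has slope $\chi_i(t)$.*

*Proof.* The currents depend continuously on the data in the $C^1$ topology, so regularity is an open condition. A difference quotient of solutions solves a linear equation with bounded coefficients, involving secant slopes of $[\cdot]_+$. These slopes converge to $\chi_i(t)$ outside finitely many times. Dominated convergence and Gronwall's inequality give differentiability. The same argument gives continuity of the derivative. ∎

Transition maps between transversal sections are therefore $C^1$ along regular solutions. By a *stable limit cycle* we mean a regular periodic orbit whose return map has all its eigenvalues in the open unit disc. Such a cycle attracts a neighborhood exponentially and persists under small changes of $(W,b)$. It lies in the nonnegative orthant, because $\dot x_i\ge -x_i$.

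### 2.2 Rhythms

Mark $k$ neurons as *limbs*, and fix a level $h>0$ and a beat length $T>0$.

**Definition 2.2.** A *rhythm* is a periodic sequence $\rho=(\rho_0,\rho_1,\dots)$ of subsets of $[k]$. A periodic solution *plays* $\rho$ if there are times $t_0<\dots<t_p$, with $x(t_p)=x(t_0)$ and $p$ a multiple of the period of $\rho$, such that for each $j<p$ and each limb $i$:

1. $|t_{j+1}-t_j-T|<T/100$ and $x_i(t_j)<h/100$;
2. the maximum of $x_i$ on $[t_j,t_{j+1}]$ is above $h$ if $i\in\rho_j$, and below $h/100$ if $i\notin\rho_j$.

A network *stores* $\rho$ if one of its stable limit cycles plays $\rho$.

Storing a given rhythm is an open condition on $(W,b)$. With the legs numbered as in [1], bound repeats $(\{1,4\},\{2,3\})$, trot repeats $(\{1,3\},\{2,4\})$, and walk repeats $(\{1\},\{2\},\{4\},\{3\})$. Any finite choreography of gaits, repeated, is also a rhythm.

## 3 Return maps that store every rhythm

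A *symbol* $s$ consists of a *label*, which is a subset of $[k]$, and a *type* in $\{0,+,-,*\}$. Put $\Lambda=100\cdot2^k$ and $\eta=1/(10\Lambda)$. Choose disjoint intervals
$$U_s=[c_s-1/\Lambda,\;c_s+1/\Lambda]\subset[-0.1,0.1],$$
one for each symbol. For $u\in U_s$, write $v=\Lambda(u-c_s)\in[-1,1]$ and define
$$f_\mu(u,y)=\begin{cases}(v+\mu,\ 0)&\text{for type }0,\\ (v+\mu,\ \tfrac34y\pm\tfrac1{10})&\text{for type }\pm,\\ (v^2+y+\mu,\ 0)&\text{for type }*.\end{cases}$$
The label will tell the limbs what to do, while the types remain free for us to choose. Type $*$ is a fold, types $\pm$ adjust the position of its tip, and type $0$ contracts area.

**Definition 3.1.** Let $J\subset[0,0.01]$ be a compact interval, and let $B\subset\mathbb R^d$ be compact and convex with nonempty interior. Put $Q_s=U_s\times[-\frac12,\frac12]\times B$ and $Q=\bigcup_sQ_s$, with points $p=(u,y,\xi)$. A family $P(p,\mu)\in\mathbb R^{2+d}$, of class $C^1$ near $Q\times J$, is *admissible* if on $Q\times J$
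$$P^\xi\in\operatorname{int}B,\qquad |E|<\eta,\qquad \|DE\|<\eta,\qquad\text{where } E=P-(f_\mu(u,y),0).$$
The norms are Euclidean, and $D$ includes the derivative in $\mu$.

Admissibility is $C^1$-open. It is important that $\eta$ does not depend on $d$.

**Theorem 3.2.** *Let $P$ be admissible, let $\rho$ be a rhythm, and let $J'\subset J$ be a nonempty open interval. For every $L_0$ there is $\mu\in J'$ such that $P(\cdot,\mu)$ has a periodic orbit in $\operatorname{int}Q$ with the following properties: its labels spell $\rho$, its minimal period exceeds $L_0$, and all its multipliers lie in the open unit disc.*

*Proof.* In Steps 1–3 we use the norm $\|p\|=\max(|u|,|y|,|\xi|)$. On each $Q_s\times J$, the error $E$ has size below $0.001$ and Lipschitz constant below $0.01$ for the maximum norm.

*Step 1: almost closed orbits.* Take $N\ge3$ and $M\ge1$ such that, with $L=M+N$, the number $L+1$ is a multiple of the period of $\rho$. For a word $\omega\in\{-,+\}^N$, let $s_0,\dots,s_L$ have labels $\rho_0,\dots,\rho_L$ and types
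$$\underbrace{0,\dots,0}_{M},\ \omega_1,\dots,\omega_N,\ * .$$
Given $(v,\mu)\in[-1,1]\times J$, fix $u_L=c_{s_L}+v/\Lambda$ and consider the equations
$$\begin{aligned}u_t&=c_{s_t}+\big(u_{t+1}-\mu-E^u(p_t,\mu)\big)/\Lambda &&(0\le t<L),\\ (y_{t+1},\xi_{t+1})&=P^{y,\xi}(p_t,\mu)&&(t \bmod L+1).\end{aligned}\tag{1}$$
The right sides preserve the set of sequences with $p_t\in Q_{s_t}$, and they contract it by a factor of at most $0.76$. So there is a unique solution, which is $C^1$ in $(v,\mu)$. It satisfies $P(p_t,\mu)=p_{t+1}$ for $t<L$, and it is a periodic orbit exactly when
$$\Phi_\omega(v,\mu):=v^2+y_L+\mu+E^u(p_L,\mu)-u_0$$
vanishes.

Differentiating (1) shows that $w=\max_t\|\partial_\mu p_t\|$ satisfies
$$w\le\max\{1.01(w+1)/\Lambda,\ 0.75w+0.01(w+1)\},$$
so $w<0.1$. Together with $|y_L|\le0.5$ and $|u_0|\le0.1$, this gives
$$\partial_\mu\Phi_\omega\ge\tfrac12,\qquad \Phi_\omega(\pm1,\mu)>0.\tag{2}$$

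We have $|y_M|<0.001$. From such a value, three or more consecutive $+$ steps give $y\ge0.2$, and three or more $-$ steps give $y\le-0.2$. Hence
$$\min_v\Phi_{-\cdots-}(v,\mu)<0<\min_v\Phi_{+\cdots+}(v,\mu).\tag{3}$$

*Step 2: comparing consecutive words.* List the words in binary order, with $\omega_1$ least significant. Consecutive words have the form $\omega=(+^j,-,\omega'')$ and $\omega'=(-^j,+,\omega'')$. We claim that
$$\Phi_{\omega'}\le\Phi_\omega+\kappa,\qquad \kappa:=2(0.76)^{N-3}+2^{-M}.\tag{4}$$

Fix $(v,\mu)$. Let $\Delta$ denote the value for $\omega$ minus the value for $\omega'$, and put $\beta_t=\max(|\Delta y_t|,|\Delta\xi_t|)\le1$. At any step where the two symbols agree and are not of type $*$,
$$|\Delta u_t|>\beta_t\quad\Longrightarrow\quad|\Delta u_{t+1}|>2|\Delta u_t|>\beta_{t+1}.\tag{5}$$
The symbols agree from time $t_1=M+j+1$ on, and $\Delta u_L=0$. So (5) forces $|\Delta u_t|\le\beta_t$ for $t_1\le t\le L$. Consequently $\beta_L\le(0.76)^{N-j-1}$.

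The fold step gives $\beta_0\le0.01\beta_L$. The first $M$ symbols also agree, so (5) gives $|\Delta u_0|\le\max(\beta_0,2^{-M})$. Therefore
$$|\Delta\Phi-\Delta y_L|\le0.02\beta_L+2^{-M}.\tag{6}$$
If $j\le2$, this proves (4).

If $j\ge3$, then $y_{t_1}\ge0.75\cdot0.2-0.101>0.04$ for $\omega$, and $y_{t_1}<-0.04$ for $\omega'$. Since $|\Delta\xi_{t_1}|<0.002$, we have $\Delta y_{t_1}=\beta_{t_1}$. This equality propagates up to time $L$, because it implies
$$\Delta y_{t+1}\ge0.74\beta_t\ge|\Delta\xi_{t+1}|.$$
So $\Delta y_L=\beta_L$, and (6) gives $\Delta\Phi\ge-2^{-M}$. This proves (4) in this case too.

*Step 3: an arc of periodic orbits.* Take $\mu_1<\mu_2$ in $J'$. Choose $N$, and then $M>L_0$, so large that
$$\kappa<(\mu_2-\mu_1)/2,\qquad 2^{-M}(3\Lambda)^{2N+2}\le\tfrac14.\tag{7}$$
Let $\omega$ be the first word with $\min_v\Phi_\omega(v,\mu_2)\ge0$, and write $\Phi=\Phi_\omega$. By (3) and (4), this word exists and the minimum is at most $\kappa$.

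By (2), $\Phi(\cdot,\mu_1)$ is negative somewhere and positive at $\pm1$. Let $(v_1,v_2)$ be a component of the set where it is negative. For $v\in[v_1,v_2]$, the equation $\Phi=0$ has a unique solution $\mu(v)\in[\mu_1,\mu_2]$. This function is $C^1$, equals $\mu_1$ at both endpoints, and is larger in between. So $\mu'(v)$ takes both signs, and therefore so does $\partial_v\Phi$ along this arc of periodic orbits.

All these orbits lie in $\operatorname{int}Q$ and spell $\rho$. Their minimal period is $L+1$, since type $*$ occurs only once.

*Step 4: one of these orbits is stable.* Let $\mathcal M=D_pP(p_L)\cdots D_pP(p_0)$, with eigenvalues $|\lambda_1|\ge|\lambda_2|\ge\cdots$. On a box of type $0$, the matrix $D_pP$ is within $\eta$ of a rank-one matrix of norm $\Lambda$. Its second exterior power thus has norm at most $(\Lambda+\eta)\eta<\frac12$. On every box, $\|D_pP\|\le3\Lambda$. By (7), $|\lambda_1\lambda_2|\le\frac14$, and so $|\lambda_i|\le\frac12$ for $i\ge2$.

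The Jacobian of the cyclic system $P(p_t,\mu)-p_{t+1}=0$ has determinant $\pm\det(I-\mathcal M)$, with a fixed sign. Delete the column of $u_L$ and the row of the last $u$-equation. Up to constant row operations, what remains is the Jacobian of system (1), which is invertible by contraction. Its Schur complement is $\Lambda\,\partial_v\Phi$.

Hence, along the arc, $\det(I-\mathcal M)$ is $\partial_v\Phi$ times a continuous nonvanishing function. It takes both signs, so at some point
$$0<\det(I-\mathcal M)<2^{-d}.$$
Suppose $|\lambda_1|\ge1$ there. Then $\lambda_1$ is real, and $\prod_{i\ge2}(1-\lambda_i)\ge2^{-d-1}$. Positivity of the determinant forces $\lambda_1\le-1$, which makes the determinant at least $2^{-d}$. This is a contradiction. ∎

Our networks will have many auxiliary variables. The next lemma lets us absorb them into $\xi$.

**Lemma 3.3.** *Let $P$ be admissible. Let $\hat P(p,e,\mu)$ be $C^1$ near $Q\times\{0\}\times J$, with*
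$$\hat P(p,0,\mu)=(P(p,\mu),0),\qquad\|\partial_e\hat P^e(p,0,\mu)\|<\eta .$$
*After rescaling $e$ and restricting it to any sufficiently small ball, $\hat P$ is admissible.*

*Proof.* Use $e/\lambda$ as the new coordinate. At $e=0$, the derivative of the error is block triangular. Its diagonal blocks are $DE$ and $\partial_e\hat P^e$, and its remaining block is $\lambda\,\partial_e\hat P^p$. So its norm is below $\eta$ for small $\lambda$. The strict inequalities, and the condition $\hat P^\xi\in\operatorname{int}B$, persist on a small ball. On that ball $|\hat P^e|\le\eta|e|$, so $\hat P^e$ takes values in its interior. ∎

## 4 Rings of layers

We first realize an admissible family in a TLN with self-excitation and strong inhibition:
$$\dot x_i=-x_i+[I_i]_+,\qquad I_i=1+\alpha x_i-K\sum_jw_{ij}x_j .\tag{8}$$
Here $w_{ij}\ge0$, $w_{ii}=0$, $K$ is large, and $\varepsilon\in[\varepsilon_1,\varepsilon_2]\subset(0,1)$. We put $\mu=\varepsilon/100$.

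**Definition 4.1.** A *ring* is a network (8) partitioned into $\ell\ge3$ layers $L_m=D_m\cup\{r_m\}$, $m\in\mathbb Z/\ell$, such that:

1. $w_{ir_m}=0$ for $i\in L_{m+1}$, and $w_{ir_m}\ge1$ for all other $i\neq r_m$;
2. neurons of $D_m$ inhibit only neurons of $L_{m+1}$.

The neurons $r_m$ will fire in turn, while the neurons in $D_m$ carry data.

### 4.1 Passing from one layer to the next

For $i\in L_{m+1}$ and $a\in\mathbb R^{D_m}$, put
$$H_i(a)=w_{ir_{m-1}}+\sum_{j\in D_m}w_{ij}a_j .$$
Set $A_\varepsilon(\tau)=0$ for $\tau\le0$, and for $\tau\ge0$ set
$$A_\varepsilon(\tau)=\int_0^\tau\big(1-e^{-\varepsilon(\tau-t)}\big)e^{-t}\,dt=1-\frac{e^{-\varepsilon\tau}-\varepsilon e^{-\tau}}{1-\varepsilon}.$$
For $\tau>0$, both partial derivatives are positive and the range is $(0,1)$. The quotient $A_\varepsilon(\tau)/\tau^2$ extends smoothly from $\tau>0$ to $\tau=0$, with value $\varepsilon/2$. Define the *layer map*
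$$F_m(a,\varepsilon)_i=A_\varepsilon\Big(\log\frac{H_{r_{m+1}}(a)}{H_i(a)}\Big),\qquad i\in D_{m+1}.$$
Call $a$ *good* if $a_j>0$ whenever $j$ has a nonzero outgoing weight, and $H_i(a)\ne H_{r_{m+1}}(a)$ for all $i\in D_{m+1}$.

On the section $\Sigma_m=\{Kx_{r_{m-1}}=2\}$ we use coordinates $(a,e)$. The *amplitudes* are $a_j=Kx_j/2$ for $j\in D_m$. The vector $e$ consists of $\varepsilon x_{r_m}-1$ and the numbers $Kx_j$ for $j\notin L_m\cup\{r_{m-1}\}$.

**Lemma 4.2.** *Let $Y$ be a compact set of pairs $(a,\varepsilon)$ with $a$ good. There is a neighborhood of $Y\times\{e=0\}$ on which the following hold for all large $K$.*

1. *The solution from $\Sigma_m$ reaches $\Sigma_{m+1}$ transversally at time $\log K+O(1)$. It is regular, and no current vanishes at either endpoint.*
2. *As $K\to\infty$, the transition map $(a,e,\varepsilon)\mapsto(a^+,e^+)$ converges in $C^1$ to a map $(\hat F_m,0)$ with $\hat F_m(a,0,\varepsilon)=F_m(a,\varepsilon)$.*
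3. *The only neurons that are ever on are $r_m$, $r_{m+1}$, and those $i\in D_{m+1}$ with $H_i<H_{r_{m+1}}$. Each such $i$ reaches a rate of at least $a_i^+$.*

*Proof.* Write $r=r_m$ and $r'=r_{m+1}$. Here $o(1)$ denotes a quantity that can be made arbitrarily small by shrinking the neighborhood and increasing $K$. Differentiating the current gives
$$\dot I_i=1-I_i+\alpha[I_i]_+-K\sum_jw_{ij}[I_j]_+ .\tag{9}$$
Suppose $I_i(0)<0$, and put $t_i=\log(1-I_i(0))$. As long as all inhibitors of $i$ are off, (9) shows that $i$ turns on at time $t_i$, with $\dot I_i(t_i)=1$, and that
$$I_i(t)=\frac{1-e^{-\varepsilon(t-t_i)}}{\varepsilon}\quad(t\ge t_i),\qquad x_i(t)=x_i(0)e^{-t}+\frac{A_\varepsilon(t-t_i)}{\varepsilon}.\tag{10}$$
Since $x_j(t)\ge x_j(0)e^{-t}$, every neuron with an outgoing weight has $Kx_j\ge-o(1)$ at all times. Thus
$$I_i\le1+\alpha x_i-Kx_j+o(1)\qquad\text{if } w_{ij}\ge1\text{ and }x_j\ge0.\tag{11}$$
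In each of three stages we solve the equations assuming that certain neurons are off, and confirm this with (11).

*Stage 1: until $r'$ turns on.* For $i\in L_{m+1}$, the number $1-I_i(0)$ equals $2H_i(a)$, plus a fixed linear form in $e$, plus a term that is $O(1/K)$ in $C^1$. Since $H_i\ge1$, these neurons start off. Put $t_*=t_{r'}$.

Apart from $r'$, all inhibitors of $L_{m+1}\cup\{r\}$ lie outside this set. While they are off, (10) applies to $L_{m+1}$. The inhibitors of $r$ are all recorded in $e$, so $I_r$ and $x_r$ are smooth functions of $(e,\varepsilon,t)$, independent of $K$, and equal to $1/\varepsilon$ when $e=0$. By (11) with $j=r$, the outside neurons are indeed off.

It follows that $t_*$ and the rates $x_i(t_*)$, $i\in D_{m+1}\cup\{r\}$, converge in $C^1$ as $K\to\infty$. At $e=0$, the limits satisfy $t_*-t_i=\log(H_{r'}/H_i)$ and $x_i(t_*)=F_m(a,\varepsilon)_i/\varepsilon$ for $i\in D_{m+1}$. Because $a$ is good, the currents $I_i(t_*)$, $i\in D_{m+1}\cup\{r\}$, are bounded away from zero.

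*Stage 2: $r'$ turns the others off.* Put $\nu=K^{-1/2}$, define $C$ by $C^2/2=1/\varepsilon_1+2$, and let $t=t_*+\nu\tau$ with $0\le\tau\le C$. By (10),
$$Kx_{r'}=Kx_{r'}(0)e^{-t}+\frac{A_\varepsilon(\nu\tau)}{\varepsilon\nu^2}=\frac{\tau^2}{2}+o(1).$$
For fixed $\tau$, this is bounded in $C^1$ as a function of $(a,e,\varepsilon)$, uniformly in $K$ and $\tau$. So each $i\in D_{m+1}\cup\{r\}$ satisfies
$$dx_i/d\tau=\nu\big(-x_i+[\alpha x_i+g_i]_+\big),$$
with $g_i$ bounded in the same sense. By Gronwall's inequality, the change in $x_i$ during this stage is $O(\nu)$, and so is its Lipschitz constant in $(a,e,\varepsilon)$. In particular, $r$ still keeps the outside neurons off.

For these $i$, (9) and (10) give $dI_i/d\tau=-w_{ir'}\tau+O(\nu)$. A current that was negative at $t_*$ therefore stays negative. A current that was positive was at most $1/\varepsilon+o(1)$, so it has exactly one zero before $\tau=C$, and this zero is simple. The solution is thus regular, and by Lemma 2.1 the $O(\nu)$ bound holds in $C^1$.

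*Stage 3: only $r'$ is on.* Put $t_{**}=t_*+C\nu$. From now on every other rate decays at rate $1$, and we stop when $Kx_r=2$. Neurons of $L_{m+2}$ have rates $O(1/K)$, and they stay off by (11) with $j=r$. All other neurons except $r'$ stay off by (11) with $j=r'$, because $1+\alpha x_i\le1/\varepsilon+o(1)$ and $Kx_{r'}\ge C^2/2-o(1)$.

This stage lasts $\log(Kx_r(t_{**})/2)$, and it ends with
$$a_i^+=x_i(t_{**})/x_r(t_{**}),\qquad i\in D_{m+1}.$$
By (10), $\varepsilon x_{r'}-1$ is then $O(K^{-\varepsilon}\log K)$ in $C^1$. The other coordinates of $e^+$ belong to neurons that were never on, and they are $O(1/K)$ in $C^1$. Finally, $x_r(t_{**})=1/\varepsilon+o(1)>1$, which gives the last claim. ∎

### 4.2 Choosing the weights

Let $D_0$ consist of the $k$ limbs, which have no outgoing weights, and two neurons with amplitudes
$$a_u=(u+3)/6,\qquad a_y=(y+3)/6 .$$
For $(u,y)\in U_s\times[-\frac12,\frac12]$ we prescribe *target amplitudes* in $D_0$. The pair $(a_u,a_y)$ should encode $f_\mu(u,y)$. A limb should have amplitude $3/4$ if it belongs to the label of $s$, and $0$ otherwise. All nonzero targets lie in $(0,1)$.

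**Lemma 4.3.** *There is a ring with integer weights for which $F_{\ell-1}\circ\dots\circ F_0$ is as close as desired to the target map, in $C^1$ with respect to $(u,y,\varepsilon)$. The input to each layer map is good, and limbs with target $0$ have $H_i>H_{r_0}$.*

*Proof.* We first allow the forms $H_i$ to have arbitrary nonnegative real coefficients.

*The first layer.* Let $D_1$ have three neurons, with forms $(1+a_u)/3$, $(1+a_y)/3$ and $1/2$, and let $H_{r_1}=1$. The resulting map $(a_u,a_y,\varepsilon)\mapsto z=(z_1,z_2,z_3)$ is a diffeomorphism of $(0,1)^3$ onto an open set. Indeed, $z_3=A_\varepsilon(\log2)$ determines $\varepsilon$, after which $z_1$ and $z_2$ determine $a_u$ and $a_y$, all with nonzero derivatives. Let $Z$ be the compact image of our domain. Both $\varepsilon$ and the targets are smooth functions of $z$ near $Z$.

*The middle layers.* Call a list $\varphi$ of positive smooth functions on $Z$ *attainable* in a layer if the ratios $a_i/a_1$ in that layer can be made arbitrarily $C^1$-close to $\varphi_i/\varphi_1$, with all amplitudes positive. Counting the constant term of the next forms as an extra amplitude equal to $1$, the list $(1,z_1,z_2,z_3)$ is attainable in layer $1$.

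Suppose $\varphi$ is attainable in layer $m$, and let $V$ be a real matrix with $V\varphi>0$ on $Z$. For small $\lambda>0$, take
$$H_{r_{m+1}}=\sum_ja_j,\qquad H_i=\sum_j(1-\lambda V_{ij})a_j .$$
The new amplitudes depend only on $\varepsilon$ and the ratios of the old ones. They equal
$$A_\varepsilon\Big(-\log\Big(1-\lambda\frac{(Va)_i}{\sum_ja_j}\Big)\Big)=\frac{\varepsilon\lambda^2}{2}\Big(\frac{(Va)_i}{\sum_ja_j}\Big)^2\big(1+O(\lambda)\big),$$
with the error bounded in $C^1$. So the list of squares $(V\varphi)_i^2$ is attainable in layer $m+1$.

Among polynomials of degree at most $D$, those positive on $Z$ form a nonempty open set. By polarization, finitely many of their squares span the polynomials of degree at most $2D$. By induction, attainable lists span the polynomials of any degree we wish. One more layer then attains $(1,(\pi_i^2)_i)$, for any finitely many polynomials $\pi_i$ positive on $Z$.

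*The last layer.* For $i\in D_0$, put $g_i=2$ where the target is $0$, and $g_i=\exp(-A_\varepsilon^{-1}(\text{target}))$ elsewhere. These are positive smooth functions near $Z$, since the intervals $U_s$ are disjoint. By the $C^1$ Weierstrass theorem, choose $\pi_i$ close to $\sqrt{g_i}$ on $Z$, and let layer $\ell-1$ attain $(1,(\pi_i^2)_i)$.

Take $H_{r_0}$ to be the first amplitude of that layer, and $H_i$ the amplitude corresponding to $\pi_i^2$. Then $H_i/H_{r_0}$ is $C^1$-close to $g_i$, which gives the required approximation.

Finally, perturb the coefficients to rational numbers with positive constant terms, keeping the limbs' outgoing weights zero. Multiply all forms of each layer by a common denominator, which does not change the layer map. Set the remaining weights required by Definition 4.1 equal to $1$. ∎

A *round* is a passage from $\Sigma_0$ through all $\ell$ transitions. The *return map* is the composition of these transitions.

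**Proposition 4.4.** *There is a ring with integer weights whose return map is admissible for all large $K$, on a domain independent of $K$. A round starting in $Q_s$ is regular, has no vanishing current at its endpoints, and lasts $\ell\log K+O(1)$. Limb rates start at most $2/K$. They exceed $1/2$ during the round for limbs in the label of $s$, and stay at most $2/K$ for the other limbs.*

*Proof.* Take a ring from Lemma 4.3. Let $\xi$ be the vector of limb amplitudes multiplied by a small constant $\lambda$, and let $B=\lambda[-1,1]^k$. The composition of the layer maps does not depend on $\xi$. It is admissible if the approximation is close enough and $\lambda$ is small enough.

Apply Lemma 4.2 to each transition. Shrink the neighborhoods, starting from the last, so that each limit map sends the closure of its neighborhood into the next one. As $K\to\infty$, the return map converges in $C^1$ to a map whose $e$-component is zero and which agrees at $e=0$ with the composition of the layer maps. Lemma 3.3 makes this limit admissible, and admissibility is open. The other claims follow from parts 1 and 3 of Lemma 4.2. ∎

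## 5 From rings to CTLNs

Let $\gamma=\varepsilon+\delta$ range over $[\gamma_1,\gamma_2]\subset(0,\infty)$. Fix the ring from Proposition 4.4 and two integers $q$ and $R$. We will take $q$ large, and then $R$ large. Put $K=q\gamma$.

**The graph $G$.** Replace each ring neuron $j$ by a set $C_j$ of $n_j=\max(1,\,q\max_iw_{ij})$ nodes, and add a further set $C_\infty$ of $R$ nodes. Start with all possible edges. For each pair $i,j$, choose $qw_{ij}$ nodes of $C_j$ and delete all edges from them to $C_i$.

Each limb is a single node. Each class is a clique whose nodes receive identical outside edges, so the partition is simply-embedded in the sense of [6]. If $S$ is the sum of all rates, the current of a node $v$ is
$$\theta-\alpha S+\alpha x_v-\gamma\sum_{v'\ne v,\ v'\not\to v}x_{v'}.\tag{12}$$
The role of $C_\infty$ is to hold $\theta-\alpha S$ nearly constant. In this section we normalize $\theta$ to be $\theta_R(\varepsilon)=1+\alpha R/\varepsilon$.

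The *synchronous subspace*, where rates are constant on each class, is invariant. On it, write $x_i$ and $x_\infty$ for the class rates and put $\zeta=\theta-\alpha S-1$. Then
$$x_\infty=\frac1\varepsilon-\frac{\zeta+\alpha\sum_jn_jx_j}{\alpha R}.\tag{13}$$
While $C_\infty$ is on, we have $\dot x_\infty=1+\zeta-\varepsilon x_\infty$. Substituting (13) gives
$$\dot x_i=-x_i+[I_i+\zeta]_+,\qquad \dot\zeta=-\Gamma\zeta-\alpha\sum_jn_j(\dot x_j+\varepsilon x_j),\tag{14}$$
where $\Gamma=\alpha R+\varepsilon$ and $I_i$ is the ring current in (8).

**Lemma 5.1.** *Fix $q$ large, and let $P_K$ be the return map of the ring. There is $\zeta_0>0$ such that, for large $R$, rounds of (14) starting in $Q\times[-\zeta_0,\zeta_0]$ are regular solutions of the CTLN. As $R\to\infty$, their $x$-components converge uniformly to the rounds of the ring, and their return map converges to $(P_K,0)$ in $C^1$ with respect to the initial point and $\varepsilon$. The convergence is uniform in $\gamma$.*

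*Proof.* Work on a bounded time interval slightly longer than the round. Write the last equation of (14) as $\dot\zeta=-\Gamma\zeta+\Psi(x,\zeta,\varepsilon)$. The function $\Psi$ is independent of $R$ and globally Lipschitz in $(x,\zeta)$, and $\Gamma$ is comparable to $R$. Gronwall's inequality bounds $x$ and $\zeta$ uniformly in $R$, and then
$$\zeta(t)=\zeta(0)e^{-\Gamma t}+O(1/R).$$
So $\int|\zeta|\,dt=O(1/R)$, and $x$ converges uniformly to the ring solution. By (13), the current of $C_\infty$ is $1/\varepsilon+\zeta+O(1/R)$. This is positive for $\zeta_0<1$ and large $R$, so (14) describes the CTLN.

Almost everywhere, $\ddot\zeta=-\Gamma\dot\zeta+O(1+|\dot\zeta|)$, and $\dot\zeta(0)=O(R)$. Hence $\dot\zeta\to0$ uniformly on $t\ge t_0$, for any $t_0>0$. By compactness, we can choose $t_0$ and $\zeta_0$ so that all ring currents exceed $2\zeta_0$ in absolute value on $[0,t_0]$. For large $R$, the currents $I_i+\zeta$ have no zeros there. After $t_0$, they converge in $C^1$ to the ring currents. So the solution is regular, and the indicators $\chi_i$ converge in $L^1$.

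Let $\partial$ be the derivative in an initial coordinate or in $\varepsilon$, at fixed $\gamma$. Since $\partial\Gamma=O(R)$, the variational equations give
$$\begin{aligned}\partial\dot x&=O(1+|\partial x|+|\partial\zeta|),\\ \partial\dot\zeta&=-\Gamma\,\partial\zeta+O\big(1+Re^{-\Gamma t}+|\partial x|+|\partial\zeta|\big).\end{aligned}$$
The integral of $Re^{-\Gamma t}$ is bounded, so $\partial x$ and $\partial\zeta$ are bounded. It follows that
$$\partial\zeta=O\big((1+Rt)e^{-\Gamma t}+1/R\big).$$
Thus $\partial\zeta\to0$ in $L^1$, and uniformly on $t\ge t_0$. Together with the convergence of the $\chi_i$, this shows that $\partial x$ converges uniformly to the corresponding derivative for the ring.

The final crossing of $\Sigma_0$ is transversal, and $\dot\zeta\to0$ there. So the return maps converge in $C^1$. All the data range over a compact set, which gives uniformity. ∎

**Proposition 5.2.** *One can choose $q$, $R$, $h$ and $T$ so that the following holds for each $\gamma\in[\gamma_1,\gamma_2]$. The CTLNs of $G$ with $\theta=1$, $\delta=\gamma-\varepsilon$ and $\varepsilon\in[\varepsilon_1,\varepsilon_2]$ have an admissible family of return maps, in coordinates depending smoothly on $\varepsilon$. Every round starting in $Q_s$ is regular and satisfies conditions 1 and 2 of Definition 2.2 for the label of $s$.*

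*Proof.* Keep $\theta=\theta_R$ for the moment. By Proposition 4.4 and Lemma 5.1, the return map on the synchronous subspace is admissible for large $R$.

In the full state space, use the class means as before, and let $e$ be the vector of deviations from these means. By (12), the variational equation for the deviations in class $i$, along a synchronous solution, is
$$\dot e=(-1+\alpha\chi_i)\,e .$$
So they contract at rate at least $\varepsilon$. Variation of the return time contributes nothing to them, because the vector field is tangent to the synchronous subspace. A round lasts $\ell\log q+O(1)$, so for large $q$ the contraction factor is below $\eta$. Lemma 3.3 now makes the full return map admissible.

For large $R$ and small deviations, the limb bounds of Proposition 4.4 hold with $3/K$ in place of $2/K$. To pass to $\theta=1$, divide all rates by $\theta_R(\varepsilon)$. Take
$$T=\ell\log q,\qquad h=\frac{1}{2\theta_R(\varepsilon_1)}.$$
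The function $\theta_R$ is decreasing, and $\theta_R(\varepsilon_1)/\theta_R(\varepsilon_2)$ is bounded independently of $R$. So both conditions of Definition 2.2 hold if $q$ was chosen large enough. ∎

## 6 A universal central pattern generator

**Theorem 6.1.** *Let $k\ge1$, and let $\Omega$ be a nonempty open set of pairs $(\varepsilon,\delta)$ with compact closure in the legal range. There are a directed graph $G$ with $k$ limbs and constants $h,T>0$ such that the CTLNs of $G$ with $\theta=1$ have the following properties.*

*(a) Every finite list of rhythms is stored for all parameters in an open dense subset of $\Omega$.*

*(b) For all parameters in a dense $G_\delta$ subset of $\Omega$, the network is nondegenerate and stores every rhythm. In fact, each rhythm is played by infinitely many stable limit cycles.*

*Proof.* In the coordinates $(\varepsilon,\gamma)$, enclose $\Omega$ in the interior of a rectangle $[\varepsilon_1,\varepsilon_2]\times[\gamma_1,\gamma_2]\subset(0,1)\times(0,\infty)$. Take $G$, $h$ and $T$ from Proposition 5.2.

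For a rhythm $\rho$ and an integer $j$, let $\mathcal O(\rho,j)\subset\Omega$ be the set of parameters at which $\rho$ is played by a stable limit cycle of minimal period greater than $j$. This set is open.

To see that it is dense, apply Theorem 3.2 on any small segment in $\Omega$ with $\gamma$ constant. The resulting periodic orbit of the return map gives a stable limit cycle, which plays $\rho$ by Proposition 5.2. The cycle meets the compact transversal set $Q$ in more than $L_0$ distinct points. The times between such meetings are bounded below, so its minimal period exceeds $j$ when $L_0$ is large.

Finite intersections give (a). There are countably many pairs $(\rho,j)$, so Baire's theorem gives (b), apart from nondegeneracy.

The determinants in the definition of nondegeneracy are polynomials in $(\varepsilon,\delta)$. At $\delta=-\varepsilon$ we have $I-W_\sigma=\varepsilon I+\alpha\mathbf 1\mathbf 1^{\mathsf T}$, and they equal $\varepsilon^{|\sigma|-1}(\varepsilon+\alpha|\sigma|)$ or $\varepsilon^{|\sigma|-1}$. So none vanishes identically, and nondegeneracy holds on an open dense set. ∎

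The result does not depend on the synapses being exactly binary, or on the inputs being exactly uniform.

**Theorem 6.2.** *For each $(\varepsilon_0,\delta_0)\in\Omega$, the CTLN constructed above has an open neighborhood $\mathcal U$ in the space of competitive TLNs on the same neurons such that (a) and (b) hold with $\mathcal U$ in place of $\Omega$.*

*Proof.* Fix $\gamma=\varepsilon_0+\delta_0$, and let $W(\varepsilon)$ be the corresponding line of CTLN matrices. By Lemma 2.1 and compactness, the conclusions of Proposition 5.2 persist for each family
$$(W(\varepsilon)+W',\ \mathbf 1+b'),$$
where $(W',b')$ is small and $W'$ has zero diagonal. Let $\mathcal U$ consist of the members of these families with $\varepsilon=\varepsilon_0$. Every point of $\mathcal U$ lies on a line to which Theorem 3.2 applies. So the sets $\mathcal O(\rho,j)$, now defined in $\mathcal U$, are open and dense. Nondegenerate networks are also open and dense, and we conclude as before. ∎

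**Corollary 6.3.** *Every legal parameter pair is a limit of legal pairs at which the CTLN of one fixed graph is nondegenerate and has infinitely many stable limit cycles.*

*Proof.* Take $\Omega$ to be a small disc around the pair. ∎

**Remark 6.4 (selection by inputs).** Each stored rhythm can be selected from any nonnegative state without changing a synapse. Let $x^*$ be a point of its limit cycle. First set $b=0$, so that all rates decay toward zero. Then apply $b=x^*/\tau$ for a time $\tau$. This adds $x^*+O(\tau)$ to the state. After a long enough pause and a short enough pulse, the state is in the basin of the cycle, and the original input can be restored. The required precision depends on the rhythm. This is unavoidable, since a bounded region cannot contain infinitely many disjoint balls of one radius.

## 7 Open questions

Theorem 6.1 shows that a finite graph with fixed synapses can hold every rhythm as an attractor. It leaves open how economically and how robustly this can be done.

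First, how small can $G$ be? Our construction passes through several limits and is surely far from optimal. The least number of neurons that allows infinitely many stable limit cycles in a CTLN would already be interesting.

Second, can all rhythms be stored on a parameter set of positive measure, or exactly at the standard parameters $\varepsilon=0.25$, $\delta=0.5$? Our argument reaches parameters arbitrarily close to this pair, but Baire's theorem cannot select a prescribed point.

Finally, the layered networks of [1] step through a stored list of gaits in response to identical pulses. Our network stores each choreography as one long rhythm, with its timing built in. Can one network store every finite list of rhythms while leaving the timing of the transitions to identical external pulses?

## References

[1] J. Londono Alvarez. *Attractor-based models for sequences and pattern generation in neural circuits.* Ph.D. dissertation, Pennsylvania State University, 2024. arXiv:2410.11012.

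[2] J. J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. *Proc. Natl. Acad. Sci.* 79, 1982.

[3] M. Golubitsky, I. Stewart, P.-L. Buono, and J. J. Collins. Symmetry in locomotor central pattern generators and animal gaits. *Nature* 401, 1999.

[4] K. Morrison, A. Degeratu, V. Itskov, and C. Curto. Diversity of emergent dynamics in competitive threshold-linear networks. *SIAM J. Appl. Dyn. Syst.* 23, 2024.

[5] C. Curto, J. Geneson, and K. Morrison. Fixed points of competitive threshold-linear networks. *Neural Comput.* 31, 2019.

[6] C. Parmelee, J. Londono Alvarez, C. Curto, and K. Morrison. Sequential attractors in combinatorial threshold-linear networks. *SIAM J. Appl. Dyn. Syst.* 21, 2022.

[7] C. Parmelee, S. Moore, K. Morrison, and C. Curto. Core motifs predict dynamic attractors in combinatorial threshold-linear networks. *PLOS ONE* 17, 2022.

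[8] A. Bel, R. Cobiaga, W. Reartes, and H. G. Rotstein. Periodic solutions in threshold-linear networks and their entrainment. *SIAM J. Appl. Dyn. Syst.* 20, 2021.

[9] A. Kumar, A. Khina, F. Mallmann-Trenn, and E. Natale. Beyond fixed points: superpolynomial capacity of asymmetric Hopfield networks. arXiv:2605.24611, 2026.

[10] M. Aguilera and D. De Martino. Storing infinite dynamical attractors in nonreciprocal associative neural networks. arXiv:2609.07341, 2026.

[11] K. Funahashi and Y. Nakamura. Approximation of dynamical systems by continuous time recurrent neural networks. *Neural Networks* 6, 1993.

[12] H. T. Siegelmann and E. D. Sontag. On the computational power of neural nets. *J. Comput. System Sci.* 50, 1995.

[13] B. Baeumer and C. Kresin. Undecidability of stationarity for signed ReLU Hawkes processes. arXiv:2612.04766, 2026.

[14] S. Newhouse. Diffeomorphisms with infinitely many sinks. *Topology* 13, 1974.

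[15] C. Robinson. Bifurcation to infinitely many sinks. *Comm. Math. Phys.* 90, 1983.

[16] C. Bonatti and L. J. Díaz. Persistent nonhyperbolic transitive diffeomorphisms. *Ann. of Math.* 143, 1996.

[17] C. Bonatti and L. J. Díaz. Abundance of $C^1$-robust homoclinic tangencies. *Trans. Amer. Math. Soc.* 364, 2012.

[18] P. Berger. Generic family with robustly infinitely many sinks. *Invent. Math.* 205, 2016.

[19] J. A. Yorke and K. T. Alligood. Cascades of period-doubling bifurcations: a prerequisite for horseshoes. *Bull. Amer. Math. Soc.* 9, 1983.

[20] H. N. Mhaskar. Approximation properties of a multilayered feedforward artificial neural network. *Adv. Comput. Math.* 1, 1993.

[21] W. Liu. Unbounded parameter thresholds for non-clique stable fixed points in combinatorial threshold-linear networks. arXiv:2612.00072, 2026. See also arXiv:2612.31900.
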